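# Two-sided bounds for two-level algebraic multigrid: a short proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider two-level algebraic multigrid (AMG) for symmetric positive definite systems. The Galerkin coarse problem is solved exactly, and the smoother, applied once before and once (transposed) after the coarse grid correction, contracts the energy norm. For this scheme, Notay bounded the condition number from above and from below in terms of the C.B.S. constant and the fine grid block of the matrix. We give a short, self-contained proof of all these bounds, with the same assumptions and constants. It needs no change of basis, no Schur complement and no sharp two-grid identity. The lower bounds come from one explicit error vector, which also yields a sharper estimate that is attained.

KEY WORDS: algebraic multigrid; two-level method; C.B.S. constant; lower bounds; preconditioning

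## 1. INTRODUCTION

Algebraic multigrid methods solve linear systems

$$A\mathbf u=\mathbf b \tag{1}$$

by combining a smoother with a coarse grid correction built from the matrix. Throughout, $A$ is symmetric positive definite (SPD). Its unknowns are split into non-empty sets $F$ (fine) and $C$ (coarse), and $J_{FC}$ is an arbitrary interpolation matrix from $C$ to $F$. We write

$$A=\begin{pmatrix}A_{FF}&A_{FC}\\A_{CF}&A_{CC}\end{pmatrix},\qquad p=\begin{pmatrix}J_{FC}\\ I\end{pmatrix},\qquad q=\begin{pmatrix}I\\0\end{pmatrix},\qquad \hat A_C=p^TAp \tag{2}$$

In Reference [1], Notay compares five two-level schemes built from these data. The comparison culminates in Theorem 12 of that paper. By means of upper and lower bounds, this theorem shows that AMG is governed by the same quantities as hierarchical basis methods: the block $A_{FF}$ and a Cauchy–Bunyakowski–Schwarz (C.B.S.) constant $\hat\gamma$. Our purpose is to prove it as simply as possible. The separate theorems of [1] on the other four schemes are not considered.

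The original proof passes to a generalized hierarchical basis and expresses the convergence factor through two Schur complements, one of the transformed matrix and one of the transformed symmetrized smoother. It then estimates these with four auxiliary results (Lemmas 1, 11 and A.1, and Theorem 10 of [1]).

More recent analyses usually start from the sharp identity of Falgout, Vassilevski and Zikatanov [2]. This identity gives the condition number as the best constant of an approximation property, in the norm of the symmetrized smoother. See References [3–5] for further proofs, [6] for a related description of the spectrum, and [7, 8] for its use together with norm comparisons. We know of no other published proof of Theorem 12 with its constants, but one can be assembled along these lines. To obtain the lower bounds, one must then prove the identity, bound the symmetrized smoother from below, and evaluate the distance to the coarse space in a block-diagonal norm.

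The proof below omits all three steps. We write down an error that the coarse grid correction leaves unchanged, and take its energy inner product with the same error after one smoothing step. This single number gives both lower bounds, and the symmetrized smoother does not enter. To our knowledge, this argument and the sharper bound (14) that it produces are new.

The other ingredients are known, and are proved here because each takes only a few lines. Relation (8) and the bound $\kappa\le\mu$ are from Falgout and Vassilevski [9], whose argument goes back to Brandt [10] and to Ruge and Stüben [11]. Lemma 1 is a classical property of the C.B.S. constant [12, 13]. Identity (9) occurs in the proof of Lemma 11 in [1]. The null space of $p^T$, in which we choose the test residual, also underlies the formulas of [1, 6].

The scheme is described in Section 2 and analysed in Section 3. Section 4 contains concluding remarks.

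### 1.1. Notation

Matrices and vectors are real, and are partitioned as in (2). For SPD $G$, we set $\|\mathbf z\|_G^2=\mathbf z^TG\mathbf z$ and use the same symbol for the induced matrix norm; $\|\cdot\|$ is the 2-norm. We write $G\preceq H$ when $H-G$ is positive semidefinite.

Three standard facts about SPD matrices $G$, $H$ are used freely:

- $|\mathbf r^T\mathbf z|\le\|\mathbf r\|_{G^{-1}}\|\mathbf z\|_G$;
- $G\preceq H$ implies $H^{-1}\preceq G^{-1}$;
- $\lambda_{\min}(G^{-1}H)$ and $\lambda_{\max}(G^{-1}H)$ are the extreme values of $\mathbf z^TH\mathbf z/\mathbf z^TG\mathbf z$.

## 2. THE TWO-LEVEL SCHEME

### 2.1. Smoothing

The smoother is a non-singular matrix $M$, with symmetric and skew-symmetric parts

$$Y=\tfrac12(M+M^T),\qquad Z=\tfrac12(M-M^T)$$

We assume that its iteration matrix satisfies

$$\|S\|_A<1,\qquad S=I-M^{-1}A \tag{3}$$

Let $\mathbf e$ be an error, $\mathbf r=A\mathbf e$ its residual and $\mathbf w=M^{-1}\mathbf r$ the correction. Since $S\mathbf e=\mathbf e-\mathbf w$ and $A\mathbf e=M\mathbf w$,

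$$\|\mathbf e\|_A^2-\|S\mathbf e\|_A^2=2\mathbf w^TM\mathbf w-\mathbf w^TA\mathbf w=\mathbf w^T(2Y-A)\mathbf w \tag{4}$$

By (3), this is positive for every $\mathbf w\ne0$. Hence $2Y-A$ and $Y$ are SPD, and $\lambda_{\max}(Y^{-1}A)<2$. The symmetrized smoother

$$X=M(2Y-A)^{-1}M^T \tag{5}$$

is therefore SPD too, and (4) reads

$$\|S\mathbf e\|_A^2=\|\mathbf e\|_A^2-\|\mathbf r\|_{X^{-1}}^2 \tag{6}$$

### 2.2. Algebraic multigrid (AMG)

The preconditioner $B_{\rm AMG}$ is defined by

$$I-B_{\rm AMG}^{-1}A=SKS^*,\qquad K=I-p\hat A_C^{-1}p^TA,\qquad S^*=I-M^{-T}A \tag{7}$$

In the energy inner product, $S^*$ is the adjoint of $S$, and $K$ is the orthogonal projector onto

$$\mathcal E=\{\mathbf e\mid p^TA\mathbf e=0\}$$

Thus $SKS^*=(SK)(SK)^*$. Its smallest eigenvalue is $0$, since $K$ is singular, and its largest is $\|SK\|_A^2$. The condition number $\kappa$ of $B_{\rm AMG}^{-1}A$, that is, the ratio of its extreme eigenvalues, is then

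$$\kappa=\frac1{1-\sigma^2},\qquad\text{where}\quad \sigma=\|SK\|_A=\max_{\mathbf e\in\mathcal E\setminus\{0\}}\frac{\|S\mathbf e\|_A}{\|\mathbf e\|_A}<1 \tag{8}$$

We also record that multiplying out $M=Y+Z$ and $M^T=Y-Z$ gives

$$MY^{-1}M^T=M^TY^{-1}M=Y+Z^TY^{-1}Z \tag{9}$$

## 3. THEORETICAL ANALYSIS

### 3.1. The C.B.S. constant

Every vector $\mathbf z$ has a unique decomposition into a fine part and a coarse part:

$$\mathbf z=q\mathbf v+p\mathbf z_C,\qquad \mathbf v=\mathbf z_F-J_{FC}\mathbf z_C \tag{10}$$

In Reference [1], $\hat\gamma$ is the C.B.S. constant of $(q\ \ p)^TA\,(q\ \ p)$. By definition, this means

$$\hat\gamma=\max\{(q\mathbf x)^TA(p\mathbf y)\mid \|q\mathbf x\|_A=\|p\mathbf y\|_A=1\} \tag{11}$$

*Lemma 1*

One has $\hat\gamma<1$. For every $\mathbf z$, with $\mathbf v$ as in (10),

$$(1-\hat\gamma^2)\,\|\mathbf v\|_{A_{FF}}^2\le\|\mathbf z\|_A^2$$

and equality holds for some $\mathbf z$ with $\mathbf v\neq0$.

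*Proof*

Let $a=\|q\mathbf v\|_A=\|\mathbf v\|_{A_{FF}}$ and $b=\|p\mathbf z_C\|_A$. Then

$$\|\mathbf z\|_A^2\ge a^2-2\hat\gamma ab+b^2=(1-\hat\gamma^2)a^2+(b-\hat\gamma a)^2$$

If $\mathbf x,\mathbf y$ attain the maximum in (11), the non-zero vector $\mathbf z=q\mathbf x-\hat\gamma p\mathbf y$ has $a=1$ and $\|\mathbf z\|_A^2=1-\hat\gamma^2$. This gives the equality case, and $\hat\gamma<1$. □

### 3.2. Analysis of AMG

The first upper bound is the measure of Reference [9],

$$\mu=\max_{\mathbf z\ne0}\frac{\|\mathbf z_F-J_{FC}\mathbf z_C\|_{X_{FF}}^2}{\|\mathbf z\|_A^2} \tag{12}$$

In the following theorem, (13) and (15) together form Theorem 12 of [1], and (14) is the sharper bound.

*Theorem 2 (analysis of AMG)*

Suppose that $A$ is SPD and that the non-singular smoother $M$ satisfies (3). Then, for any $J_{FC}$,

$$\kappa\le\mu\le\frac1{(1-\hat\gamma^2)\,\lambda_{\min}(X_{FF}^{-1}A_{FF})}\le\frac{1+\|Y^{-1/2}ZY^{-1/2}\|^2}{(1-\hat\gamma^2)\,(2-\lambda_{\max}(Y^{-1}A))\,\lambda_{\min}(Y_{FF}^{-1}A_{FF})} \tag{13}$$

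Further, let $D=\operatorname{diag}(D_{FF},D_{CC})$ be any SPD block-diagonal matrix, and set

$$W=D_{FF}^{-1}+J_{FC}D_{CC}^{-1}J_{FC}^T,\qquad \delta=\lambda_{\min}(D^{-1}Y)$$

$$\theta=\frac1\delta\min\bigl((1-\hat\gamma^2)\lambda_{\max}(A_{FF}W),\ \lambda_{\min}(A_{FF}W)\bigr)$$

Then

$$\sigma\ge1-\theta \tag{14}$$

and, in particular,

$$\kappa\ge\frac1{2\theta}=\max\left(\frac{\delta}{2(1-\hat\gamma^2)\lambda_{\max}(A_{FF}W)},\ \frac{\delta}{2\lambda_{\min}(A_{FF}W)}\right) \tag{15}$$

*Proof*

*Upper bounds.* Let $\mathbf e\in\mathcal E\setminus\{0\}$, $\mathbf r=A\mathbf e$ and $\mathbf v=\mathbf e_F-J_{FC}\mathbf e_C$. Since $p^T\mathbf r=0$,

$$\|\mathbf e\|_A^2=\mathbf r^T\mathbf e=\mathbf r^Tq\mathbf v\le\|\mathbf r\|_{X^{-1}}\|\mathbf v\|_{X_{FF}}\le\sqrt\mu\,\|\mathbf r\|_{X^{-1}}\|\mathbf e\|_A$$

With (6), this gives $\sigma^2\le1-1/\mu$, that is, $\kappa\le\mu$.

The second inequality in (13) follows from Lemma 1, because $\|\mathbf v\|_{X_{FF}}^2\le\|\mathbf v\|_{A_{FF}}^2/\lambda_{\min}(X_{FF}^{-1}A_{FF})$ for all $\mathbf v$.

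For the third, let $\omega=\lambda_{\max}(Y^{-1}A)$, so that $(2-\omega)Y\preceq2Y-A$. By (5) and (9),

$$X\preceq\frac{MY^{-1}M^T}{2-\omega}=\frac{Y+Z^TY^{-1}Z}{2-\omega}\preceq\frac{1+\|Y^{-1/2}ZY^{-1/2}\|^2}{2-\omega}\,Y$$

The top left blocks $X_{FF}$ and $Y_{FF}$ satisfy the same inequality, which proves (13).

*Lower bounds.* Take any $\mathbf z$ for which $\mathbf v=\mathbf z_F-J_{FC}\mathbf z_C\neq0$, and define

$$\mathbf g=A_{FF}\mathbf v,\qquad \mathbf r=\begin{pmatrix}\mathbf g\\-J_{FC}^T\mathbf g\end{pmatrix},\qquad \mathbf e=A^{-1}\mathbf r,\qquad \mathbf w=M^{-1}\mathbf r$$

Then $p^T\mathbf r=0$, so $\mathbf e\in\mathcal E\setminus\{0\}$, and

$$\sigma\|\mathbf e\|_A^2\ge\mathbf e^TAS\mathbf e=\|\mathbf e\|_A^2-\mathbf r^T\mathbf w \tag{16}$$

We bound $\mathbf r^T\mathbf w$ from above and $\|\mathbf e\|_A$ from below. By (9) and $\delta D\preceq Y$,

$$\mathbf r^T\mathbf w=\mathbf w^TY\mathbf w\le\mathbf w^TM^TY^{-1}M\mathbf w=\mathbf r^TY^{-1}\mathbf r\le\frac{\mathbf r^TD^{-1}\mathbf r}{\delta}=\frac{\mathbf g^TW\mathbf g}{\delta}$$

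whereas

$$\|\mathbf e\|_A\|\mathbf z\|_A\ge\mathbf r^T\mathbf z=\mathbf g^T\mathbf v=\|\mathbf v\|_{A_{FF}}^2=\mathbf g^TA_{FF}^{-1}\mathbf g$$

Inserting both in (16) yields

$$1-\sigma\le\frac{\mathbf r^T\mathbf w}{\|\mathbf e\|_A^2}\le\frac1\delta\cdot\frac{\|\mathbf z\|_A^2}{\|\mathbf v\|_{A_{FF}}^2}\cdot\frac{\mathbf g^TW\mathbf g}{\mathbf g^TA_{FF}^{-1}\mathbf g} \tag{17}$$

The last factor is a Rayleigh quotient for $A_{FF}W$. We make two choices of $\mathbf z$.

1. Let $\mathbf z$ give equality in Lemma 1. The middle factor is then $1-\hat\gamma^2$, and the last is at most $\lambda_{\max}(A_{FF}W)$.
2. Let $\mathbf z=qA_{FF}^{-1}\mathbf g$, with $\mathbf g$ an eigenvector of $A_{FF}W$ for its smallest eigenvalue. The middle factor is then $1$, and the last is $\lambda_{\min}(A_{FF}W)$.

This proves (14). Finally, $1/\kappa=1-\sigma^2\le2(1-\sigma)\le2\theta$, which is (15). □

The last line shows that the factor 2 in (15) is simply the bound $1+\sigma\le2$. When $\theta\le1$, (8) and (14) give the better estimate

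$$\kappa\ge\frac1{\theta(2-\theta)} \tag{18}$$

This estimate is attained for every $\hat\gamma\in[0,1)$ and every $\theta\in(0,1]$. Indeed, let $A=I$ and $M=D=mI$ with $m\ge1$, and let $J_{FC}$ be arbitrary. Then (11) gives $1-\hat\gamma^2=(1+\|J_{FC}\|^2)^{-1}$. Since $\delta=1$ and $W=(I+J_{FC}J_{FC}^T)/m$, we find $\theta=1/m$. On the other hand, $S=(1-1/m)I$, so $\sigma=1-\theta$ and (18) is an equality.

## 4. CONCLUSIONS

All the bounds of Theorem 12 in Reference [1] follow from the effect of one smoothing step on the errors in $\mathcal E$. The upper bounds apply the Cauchy–Schwarz inequality to an arbitrary such error. The lower bounds apply it to an explicit one.

Inequality (17) also explains the two necessary conditions. Its middle factor can be made small when the fine and coarse spaces meet at a small angle, that is, when $\hat\gamma$ is close to 1. Its last factor can be made small when $A_{FF}$ has a low energy mode relative to $W^{-1}$. If either is small while the remaining factors stay bounded, the vector $\mathbf e$ constructed in the proof is an error that neither the coarse grid correction nor the smoothing step reduces significantly.
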